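\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Matrix Completion from an Explicit Sampling Pattern\\ of Nearly Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ matrix of rank $r$ has about $2nr$ degrees of freedom, but the known
worst-case guarantees for completing it from an explicit set of entries require order
$nr^2$ observations. We remove this quadratic dependence on the rank. We construct,
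deterministically and in polynomial time, a set of $n(r/\eps)^{1+o(1)}$ positions from
which a deterministic polynomial-time algorithm recovers every matrix of rank $r$, to any
precision, outside $\eps n$ rows and $\eps n$ columns. No incoherence or conditioning is
assumed. For a general matrix, the nuclear norm error on the recovered part is at most a
constant times that of the best rank-$r$ approximation. For rank-$r$ matrices with bounded
entries, this lowers the number of explicit observations needed for mean squared error
$\eps$ from $O(nr^2/\eps^2)$ to $n(r/\eps)^{1+o(1)}$, which is optimal up to the $o(1)$.
No argument based only on the spectral gap of the observation graph can reach this size.
Our pattern is built from a randomness extractor, and our algorithm is a log-determinant
heuristic with row and column weights. As a by-product, every $\mu$-incoherent matrix of
rank $r$ can be recovered in full from $n(\mu r)^{1+o(1)}$ deterministic adaptive queries.
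\end{abstract}

\section{Introduction}
\label{sec:intro}

Matrix completion asks for a low-rank matrix given some of its entries. When the entries
are drawn at random, independently of the matrix, the problem is well understood. An
incoherent $n\times n$ matrix of rank $r$ is recovered from $nr$ entries, up to
logarithmic factors \cite{CR09,Chen15,Hariri26,Yan26}. Without incoherence, one can still
recover most rows and columns from a number of random entries that is almost linear in
the rank \cite{KLLST23}. For matrices with bounded entries, $nr/\eps$ random entries, up
to logarithms, give mean squared error $\eps$ \cite{FS11}.

This paper concerns the deterministic problem, in which one explicit set of positions must
serve all matrices. The standard solution observes the edges of an expander graph.
Heiman, Schechtman and Shraibman \cite{HSS14} showed that a $d$-regular Ramanujan graph
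gives mean squared error $O(r/\sqrt d)$ for rank-$r$ matrices with bounded entries, so
error $\eps$ costs $O(nr^2/\eps^2)$ observations. Bhojanapalli and Jain \cite{BJ14}
obtained exact recovery from $O(nr^2)$ observations under a strong form of incoherence;
see also \cite{BV20}. Other patterns are studied in \cite{LS13,FNPPW21,Cosse26}. Explicit
schemes with $O(nr)$ measurements exist if general linear combinations of entries can be
measured \cite{FSh12}. For single entries, it has remained open, to our knowledge, whether
an explicit pattern can have size nearly linear in the rank.

The square is a real limit of the spectral method. A graph with normalized second
eigenvalue $1/(r-1)$ can lie inside the zero set of a dense matrix of rank $r$, and a
smaller eigenvalue forces degree of order $r^2$ (Remark~\ref{rem:barrier}). We therefore
use a different kind of graph. We partition the index set into cells in a few different
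ways, and we observe the entry $(x,x')$ whenever $x$ and $x'$ share a cell. Suppose that a
matrix with entries $\langle a_x,b_{x'}\rangle$ vanishes on this pattern. Then the vectors
$a_x$ and the vectors $b_{x'}$ of any one cell span orthogonal subspaces. If a typical
cell is representative of the whole index set, this cannot happen unless the matrix has
high rank or lives on few rows and columns. We show that cells of size $r^{1+o(1)}$ and
only $r^{o(1)}$ partitions are enough.

Our main result (Theorem~\ref{thm:main}) is an explicit pattern with $(r/\eps)^{1+o(1)}$
positions per row, together with a polynomial-time algorithm that recovers every rank-$r$
matrix outside an $\eps$ fraction of its rows and columns. The guarantee extends to
approximately low-rank matrices. It improves the bound of \cite{HSS14} almost
quadratically in both $r$ and $1/\eps$ (Corollary~\ref{cor:mse}), and no pattern with
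$o(nr/\eps)$ positions can do the same (Theorem~\ref{thm:lower}).

Two by-products are given in Section~\ref{sec:byproducts}. The first says that our pattern
supports a spectral approximation of every incoherent matrix, with degree nearly linear in
the incoherence. The second describes the matrices that vanish on such a pattern.

\textbf{Paper Organization.}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:methods} describes the
pattern and the algorithm. Section~\ref{sec:results} contains the theorems and credits the
techniques on which they rest. The proofs of the theorems are in the appendices.

\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, and $A_{I,J}$ for the sub-matrix with rows $I$ and columns
$J$. The diagonal matrix with diagonal $a$ is $D_a$. The singular values of $A$ are
$\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, continued by zeros. The spectral, Frobenius and
nuclear norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$, and
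$\langle A,B\rangle=\tr(A^\top B)$. We split the nuclear norm into
\[
\|A\|_{(j)}=\sum_{i\le j}\sigma_i(A)
\qquad\text{and}\qquad
\tau_j(A)=\sum_{i>j}\sigma_i(A)=\min_{\operatorname{rank}L\le j}\|A-L\|_* .
\]
The first quantity is the Ky Fan norm. Logarithms are natural unless a base is shown, and
$C$ denotes an absolute constant.

\section{Problem Definition}
\label{sec:problem}

\textbf{Fixed Observation Pattern.}
A pattern is a set $\Omega\subseteq[n]\times[n]$. For an unknown $M\in\R^{n\times n}$ we
see $M_\Omega$, which equals $M$ on $\Omega$ and is zero elsewhere. The pattern may depend
on $n$, a target rank $r\in[n]$ and a fraction $\eps\in(0,1)$. It is \emph{explicit} if a
deterministic algorithm lists it in time polynomial in $n$. The matrix $M$ is arbitrary,
and it may be chosen with full knowledge of $\Omega$.

\textbf{Goal.}
From $M_\Omega$ we want a matrix $\hat M$ that is close to $M$ on some sub-matrix
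$I\times J$ with $|I|,|J|\ge(1-\eps)n$. This kind of partial recovery was studied for
random samples in \cite{KLLST23}. Exceptions are necessary, and they must be allowed to
depend on $M$: a matrix supported on one unobserved entry has rank one and looks like the
zero matrix. Even for incoherent matrices of rank two, full recovery from a deterministic
pattern takes order $n^2$ entries \cite{OSNR27}.

\textbf{Model of Computation.}
For the recovery algorithm we count real arithmetic operations and singular value
decompositions (SVDs) of $n\times n$ matrices.

\textbf{Applications.}
A guarantee that holds for all matrices at once is useful in at least two situations.
\begin{itemize}
\item \emph{Reused designs.} A panel of pairwise assays or network probes is often fixed
once and used many times. Later matrices may depend on earlier measurements, so they are
not independent of the design.
\item \emph{Public designs.} If the positions are announced before the data are produced,
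then the data may react to them.
\end{itemize}

\section{Methods}
\label{sec:methods}

\textbf{Mixing Patterns.}
The analysis of the algorithm uses only one property of $\Omega$.

\begin{definition}[Flatness]
A matrix $U$ is \emph{$\alpha$-flat} if $\|U\|_2\le1$ and each row of $U$ has squared
Euclidean norm at most $\alpha$.
\end{definition}

\begin{definition}[Mixing]
\label{def:mixing}
A pattern $\Omega$ is \emph{$(\alpha,\delta)$-mixing} if
\[
|\langle H,UV^\top\rangle|\le\delta\|H\|_*
\]
for every $H\in\R^{n\times n}$ that vanishes on $\Omega$ and all $\alpha$-flat matrices
$U,V$ with $n$ rows and equally many columns.
\end{definition}

By duality, this says that each such product $UV^\top$ is within $\delta$, in spectral
norm, of some matrix supported on $\Omega$. In this language, a matrix of rank $r$ is
\emph{$\mu$-incoherent} if its two $n\times r$ matrices of singular vectors are
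$(\mu r/n)$-flat.

\textbf{Sampling Pattern.}
We use three standard objects, each computable in deterministic polynomial time.
\begin{itemize}
\item[(F1)] \emph{Small-bias generators} \cite{AGHP92}. For $\ell\ge1$ and
$\beta\in(0,\frac12]$ there is a map $\xi:\{0,1\}^t\to\F_2^\ell$, with
$t=O(\log(\ell/\beta))$, such that $|\E_y(-1)^{\langle\xi(y),w\rangle}|\le\beta$ for
uniform $y$ and every nonzero $w\in\F_2^\ell$.
\item[(F2)] \emph{Weak designs} \cite{RRV02}. For $t,m\ge1$ there are sets
$S_1,\dots,S_m\subseteq[d_0]$ of size $t$, with $d_0=O(t^2\log(2m))$, such that
$\sum_{j<i}2^{|S_i\cap S_j|}\le m$ for every $i$.
\item[(F3)] \emph{The Margulis--Gabber--Galil expander} \cite[Theorem 8.2]{HLW06}. For
every $\nu\ge1$ there are eight affine permutations of $\mathbb Z_\nu^2$ whose averaging
operator has norm at most $5\sqrt2/8<0.9$ on functions of mean zero.
\end{itemize}

Let $n\ge2$, $\kappa\ge1$ and $\delta\in(0,\frac12]$. Put $\theta=\delta/8$ and
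\[
m(\ell)=\ell-\big\lceil\log_2\big(4\kappa(2\ell/\theta)^4\big)\big\rceil .
\]
Let $\ell_0$ be the least positive integer with
$0.9^{\lfloor m(\ell_0)/3\rfloor}\le\theta/(2\sqrt\kappa)$, so that
$\ell_0=O(\log(\kappa/\theta))$. Set $\ell=\min\{\ell_0,\lceil\log_2n\rceil\}$ and
$m=m(\ell)$. If $m<1$, we observe the whole matrix. Otherwise we proceed as follows.

\begin{enumerate}
\item Let $\nu=\lceil\sqrt{n/2^\ell}\,\rceil$, $\cV=\mathbb Z_\nu^2$ and
$\cX=\cV\times\F_2^\ell$. Then $n\le|\cX|\le4n$, and we regard $[n]$ as a subset of $\cX$.
\item Take $\xi$ from (F1) with $\beta=(\theta/2\ell)^2$, and $S_1,\dots,S_m$ from (F2).
Each seed $y\in\{0,1\}^{d_0}$ defines the linear map
\[
h_y:\F_2^\ell\to\F_2^m,\qquad
h_y(w)=\big(\langle\xi(y_{S_1}),w\rangle,\dots,\langle\xi(y_{S_m}),w\rangle\big).
\]
\item For $z\in\F_2^m$, read the first $3\lfloor m/3\rfloor$ bits of $z$ as a word in the
eight permutations of (F3). Let $\pi_z$ be the resulting permutation of $\cV$.
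\item For two seeds $y,y'$ define
\[
g_{y,y'}:\cX\to\cV\times\F_2^m,\qquad
g_{y,y'}(v,w)=\big(\pi_{h_y(w)}(v),\,h_{y'}(w)\big).
\]
The fibers of $g_{y,y'}$ are its \emph{cells}. The pair $(y,y')$ is \emph{retained} if
$h_{y'}$ is surjective.
\end{enumerate}
The pattern is
\[
\Omega(n,\kappa,\delta)=\big\{(x,x')\in[n]^2:\ g_{y,y'}(x)=g_{y,y'}(x')
\text{ for some retained pair }(y,y')\big\}.
\]

\textbf{Recovery Algorithm.}
Given $n,r,\eps$, we fix
\begin{equation}
\label{eq:params}
\delta=10^{-3},\qquad \eta=\frac{5r}{\delta\eps n},\qquad
\alpha=\frac{32\eta}{\delta^3},\qquad \Omega=\Omega(n,\alpha n,\delta).
\end{equation}
Note that $\alpha n$ is a constant multiple of $r/\eps$. For a square matrix with full SVD
$X=U\Sigma V^\top$, define the \emph{soft rank}, the \emph{row scores} and the
\emph{column scores} by
\[
k(X)=\sum_{l}\frac{\sigma_l}{1+\sigma_l},\qquad
\omega_i=\sum_l\frac{\sigma_l}{1+\sigma_l}U_{il}^2,\qquad
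\omega'_j=\sum_l\frac{\sigma_l}{1+\sigma_l}V_{jl}^2 .
\]
Also let $K_L=U(I+\Sigma)^{-1/2}U^\top$ and $K_R=V(I+\Sigma)^{-1/2}V^\top$. These are
invertible contractions, and
\begin{equation}
\label{eq:K}
\|K_LXK_R\|_2\le1,\qquad \|K_LXK_R\|_*=k(X).
\end{equation}

A \emph{run at scale $s>0$} maintains a matrix $Z$ that agrees with $M$ on $\Omega$, and
weights $p,q\in(0,1]^n$. It starts from $Z=M_\Omega$ with all weights equal to one. In
each iteration it forms $X=D_pZD_q/s$ and $k=k(X)$, and uses the first rule that applies.
\begin{itemize}
\item[(R1)] If a row or column has score above $4\eta$, halve its weight.
\item[(R2)] If a row or column of weight below one has score below $\eta/4$, double its
weight.
\item[(R3)] If $k>r/\delta$, consider the convex problem
\begin{equation}
\label{eq:step}
\text{minimize }\|Y\|_*\quad\text{over}\quad
Y\in\{K_LX^+K_R:\ X^+=X\text{ on }\Omega\}.
\end{equation}
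Take $36n$ projected subgradient steps of size $k/(4n)$ in the variable $Y$, starting from
$K_LXK_R$. If some iterate $K_LX^+K_R$ has nuclear norm at most $3k/4$, set
$Z=sD_p^{-1}X^+D_q^{-1}$. Otherwise the run \emph{fails}.
\item[(R4)] Stop and return $\hat M=Z$.
\end{itemize}
Rules (R1) and (R2) change one weight at a time, and ties are broken in a fixed order.
The scale is chosen automatically in Section~\ref{sec:scale}.

\section{Main Results}
\label{sec:results}

Write $\Lambda(x)=\exp\big(C(\log\log16x)^3\big)$ for $x\ge1$, so that
$\Lambda(x)=x^{o(1)}$ as $x\to\infty$.

\begin{theorem}
\label{thm:main}
Let $n\ge2$, $r\in[n]$ and $\eps\in(0,1)$. The pattern $\Omega$ in \eqref{eq:params} is
explicit and has at most $(r/\eps)\Lambda(r/\eps)$ positions in each row and column. For
every $M\in\R^{n\times n}$ and every tolerance $\zeta>0$, the recovery algorithm returns a
matrix $\hat M$ such that
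\[
\big\|(\hat M-M)_{I,J}\big\|_*\le C\,\tau_r(M)+\zeta
\]
for some $I,J\subseteq[n]$ with $|I|,|J|\ge(1-\eps)n$. The algorithm is deterministic, and
its cost is polynomial in $n$ and $\log(2+\|M_\Omega\|_*/\zeta)$.
\end{theorem}

If $M$ has rank at most $r$, then $\tau_r(M)=0$ and the error on $I\times J$ is at most
$\zeta$. If $M$ also has integer entries, then taking $\zeta=1/3$ and rounding gives
$M_{I,J}$ exactly. The bound on the number of observations per row does not depend on $n$,
on the precision, or on the singular values and singular vectors of $M$.

The next statement is in the setting of \cite{HSS14}.

\begin{corollary}
\label{cor:mse}
There are an explicit pattern with $|\Omega|\le(nr/\eps)\Lambda(r/\eps)$ and a
deterministic polynomial-time algorithm such that $\|\hat M-M\|_F^2\le\eps n^2$ for every
$M\in[-1,1]^{n\times n}$ of rank at most $r$.
\end{corollary}

For a $d$-regular graph with normalized second eigenvalue $\lambda$, the mean squared
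error in \cite{HSS14} is $O(\lambda\gamma_2(M)^2)$. Here $\gamma_2$ is the factorization
norm, which is at most $\sqrt r$ on this class. Ramanujan graphs have
$\lambda=O(d^{-1/2})$, which gives $O(nr^2/\eps^2)$ observations.
Corollary~\ref{cor:mse} replaces the exponent $2$ by $1+o(1)$, and the exponent $1$ cannot
be improved.

\begin{theorem}
\label{thm:lower}
Let $r\le n/2$ and $\eps\le1/4$. If any function of $M_\Omega$ has the error guarantee of
Corollary~\ref{cor:mse}, then $|\Omega|\ge\frac16\min\{n^2,\,nr/\eps\}$.
\end{theorem}

\begin{remark}
\label{rem:barrier}
The spectral gap alone cannot yield Theorem~\ref{thm:main}. Let $r\ge8$ be a multiple of
four. Take the vectors in $\{\pm1\}^r$ with an even number of minus signs, one from each
antipodal pair, and join two of them if they are orthogonal. The nontrivial normalized
eigenvalues of this Cayley graph have absolute values $\binom{r/2}{j/2}/\binom rj$ for
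even $j$ with $2\le j\le r-2$. Hence $\lambda=1/(r-1)$. The Gram matrix of the vectors has
rank at most $r$, vanishes on all edges, and is nonzero on a $1-O(r^{-1/2})$ fraction of
its entries. So for $\eps\le1/8$ and large $r$, a guarantee that uses only $\lambda$ must
require $\lambda<1/(r-1)$. Every $d$-regular graph with $d\le n/2$ has
$\lambda\ge(2d)^{-1/2}$, so this forces $d>(r-1)^2/2$.
\end{remark}

\begin{remark}
\label{rem:noise}
If we observe $M+E$ on $\Omega$, then Theorem~\ref{thm:main} applied to $M+E$ gives error
$O(\tau_r(M)+\|E\|_*)+\zeta$. This is stability in the nuclear norm. For entrywise noise
on $\Omega$, the resulting bound on the mean squared error amplifies the squared noise
level by a factor of the order of the degree. We claim no improvement over expander
sampling for such noise.
\end{remark}

\textbf{Proof Technique.}
The proof has a constructive part and an algorithmic part.

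Joining two points when an extractor sends them to the same output is the method by which
Wigderson and Zuckerman \cite{WZ99} beat the eigenvalue bound for vertex expansion. The
map $h_y$ is Trevisan's extractor \cite{Trevisan01} with the designs of \cite{RRV02}. The
passage to $g_{y,y'}$, which removes the dependence on $n$, follows the zig-zag product
for extractors \cite{RVW00}. We need these maps to equidistribute matrix-valued weights in
the nuclear norm. For positive semidefinite weights this is security against quantum side
information, which De, Portmann, Vidick and Renner \cite{DPVR12} proved for Trevisan's
extractor. Our weights are outer products of two different families of vectors, of which
only one is flat. Lemma~\ref{lem:hash} proves this bilinear version, using the hybrid
argument of \cite{Trevisan01,DPVR12} and a H\"older inequality as in the leftover hash
lemma of \cite{TSSR11}. An argument with orthogonal projections then gives mixing.

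Rule (R3) is a step of the log-determinant heuristic \cite{FHB03} in its reweighted
nuclear norm form \cite{MF10}. Rules (R1) and (R2) are related to the coherence-reducing
weights of \cite{CLMMPS15}, which our analysis also uses. All three rules decrease one
potential. The main step (Lemma~\ref{lem:descent}) shows that, on a mixing pattern, this
nonconvex descent cannot stall while the soft rank exceeds $r/\delta$. The final guarantee
is a matrix analogue of $\ell_1/\ell_1$ sparse recovery from unbalanced expanders
\cite{BGIKS08}.

\subsection{By-products}
\label{sec:byproducts}

\begin{theorem}[Explicit Mixing Patterns]
\label{thm:pattern}
Fix $\delta\in(0,\frac12]$. For all $n\ge2$ and $\kappa\ge1$, the pattern
$\Omega(n,\kappa,\delta)$ is explicit and $(\kappa/n,\delta)$-mixing. It has at most
$\kappa\exp\big(C_\delta(\log\log16\kappa)^3\big)$ positions in each row and column, where
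$C_\delta$ depends only on $\delta$.
\end{theorem}

The closest earlier results are \cite[Theorem 4.1]{BJ14} and the universal sparsifiers of
\cite{BDMRSW24}. They approximate a matrix by a multiple of its restriction to an
expander, which gives mixing with degree $O(\kappa^2/\delta^2)$.
Definition~\ref{def:mixing} fixes only the support of the approximation, and its values
may depend on the whole matrix.

\begin{theorem}[Matrices That Vanish on a Mixing Pattern]
\label{thm:trim}
Let $\Omega$ be $(\alpha,\delta)$-mixing, where $1/\delta\ge3$ is an integer. Let $H$
vanish on $\Omega$, and let $\rho\ge1$ be an integer. Then there are $a,b\in[0,1]^n$, each
with at most $2\rho/(\delta\alpha)$ coordinates different from one, such that
\[
\|D_aHD_b\|_*\le3\,\tau_\rho(H)
\qquad\text{and}\qquad
\|D_aHD_b\|_{(\rho)}\le5\delta\,\tau_\rho(H).
\]
\end{theorem}

For incoherent matrices, a few adaptive queries remove the exceptional rows and columns.

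\begin{corollary}
\label{cor:adaptive}
Given $\mu$ and $r$, a deterministic polynomial-time algorithm recovers every
$\mu$-incoherent matrix of rank $r$ exactly. It reads a fixed set of at most
$n\mu r\,\Lambda(\mu r)$ entries, and then $r$ rows and $r$ columns chosen adaptively.
\end{corollary}

\begin{proof}
Read $\Omega(n,\mu r,\frac12)$ and start with the residual $R=M$. While $R_{ij}\ne0$ for
some $(i,j)\in\Omega$, read row $i$ and column $j$ of $M$, and replace $R$ by
$R-Re_je_i^\top R/R_{ij}$. The subtracted matrix is known. Each step lowers the rank of
$R$ by one and keeps its row and column spaces inside those of $M$. At the end $R$
vanishes on $\Omega$, and the factors of its compact SVD $R=U\Sigma V^\top$ are
$(\mu r/n)$-flat. Thus $\|R\|_*=\langle R,UV^\top\rangle\le\frac12\|R\|_*$, so $R=0$.
\end{proof}

\subsection{Choice of the Scale Parameter}
\label{sec:scale}

We will see that a run cannot fail if $s\ge\tau_r(M)/r$, and that any run which stops has
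error at most $6rs/\delta+3\tau_r(M)$. The value $\tau_r(M)$ is unknown, but failure is
visible to the algorithm. It therefore starts at $s_0=\delta\zeta/(6r)$, doubles $s$ after
each failure, and returns the output of the first run that stops.

\section{Concluding Remarks}

We have shown that one explicit set of $n(r/\eps)^{1+o(1)}$ entries determines every
rank-$r$ matrix outside an $\eps$ fraction of its rows and columns, and that the matrix
can be found in polynomial time. Randomness in the choice of entries is therefore not
needed for a nearly optimal sample size.

The result is asymptotic. Our constants are very large, and we do not propose the pattern
for matrices of practical size. Since the algorithm works on every mixing pattern, a better
construction would improve the bound directly. It remains open whether $\Lambda$ can be
made polylogarithmic, and whether an explicit pattern of this size can tolerate entrywise
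noise with only a constant loss.

\begin{thebibliography}{99}\small

\bibitem{AGHP92} N. Alon, O. Goldreich, J. H{\aa}stad and R. Peralta. Simple constructions
of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms},
1992.

\bibitem{BGIKS08} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining
geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton},
2008.

\bibitem{BDMRSW24} R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva and
D. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear
algebra. \emph{ITCS}, 2024.

\bibitem{BJ14} S. Bhojanapalli and P. Jain. Universal matrix completion. \emph{ICML}, 2014.

\bibitem{BV20} S. P. Burnwal and M. Vidyasagar. Deterministic completion of rectangular
matrices using asymmetric Ramanujan graphs: exact and stable recovery. \emph{IEEE Trans.
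Signal Processing}, 2020.

\bibitem{CR09} E. Cand\`es and B. Recht. Exact matrix completion via convex optimization.
\emph{Foundations of Computational Mathematics}, 2009.

\bibitem{Chen15} Y. Chen. Incoherence-optimal matrix completion. \emph{IEEE Trans.
Information Theory}, 2015.

\bibitem{CLMMPS15} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford.
Uniform sampling for matrix approximation. \emph{ITCS}, 2015.

\bibitem{Cosse26} A. Cosse. Infinite families of graphs and stable completion of arbitrary
matrices, Part I. arXiv:2512.24468.

\bibitem{DPVR12} A. De, C. Portmann, T. Vidick and R. Renner. Trevisan's extractor in the
presence of quantum side information. \emph{SIAM J. Computing}, 2012.

\bibitem{FHB03} M. Fazel, H. Hindi and S. Boyd. Log-det heuristic for matrix rank
minimization with applications to Hankel and Euclidean distance matrices. \emph{American
Control Conference}, 2003.

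\bibitem{FSh12} M. Forbes and A. Shpilka. On identity testing of tensors, low-rank
recovery and compressed sensing. \emph{STOC}, 2012.

\bibitem{FNPPW21} S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters. Weighted
matrix completion from non-random, non-uniform sampling patterns. \emph{IEEE Trans.
Information Theory}, 2021.

\bibitem{FS11} R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix
reconstruction. \emph{COLT}, 2011.

\bibitem{Hariri26} E. Hariri. Optimal matrix completion. arXiv:2611.40571.

\bibitem{HSS14} E. Heiman, G. Schechtman and A. Shraibman. Deterministic algorithms for
matrix completion. \emph{Random Structures \& Algorithms}, 2014.

\bibitem{HLW06} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their
applications. \emph{Bulletin of the AMS}, 2006.

\bibitem{KLLST23} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in
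almost-verification time. \emph{FOCS}, 2023.

\bibitem{LS13} T. Lee and A. Shraibman. Matrix completion from any given set of
observations. \emph{NIPS}, 2013.

\bibitem{MF10} K. Mohan and M. Fazel. Reweighted nuclear norm minimization with
application to system identification. \emph{American Control Conference}, 2010.

\bibitem{OSNR27} Optimal sampling and nonconvex recovery for matrix completion.
arXiv:2612.47139.

\bibitem{RRV02} R. Raz, O. Reingold and S. Vadhan. Extracting all the randomness and
reducing the error in Trevisan's extractors. \emph{J. Computer and System Sciences}, 2002.

\bibitem{RVW00} O. Reingold, S. Vadhan and A. Wigderson. Entropy waves, the zig-zag graph
product, and new constant-degree expanders and extractors. \emph{FOCS}, 2000.

\bibitem{TSSR11} M. Tomamichel, C. Schaffner, A. Smith and R. Renner. Leftover hashing
against quantum side information. \emph{IEEE Trans. Information Theory}, 2011.

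\bibitem{Trevisan01} L. Trevisan. Extractors and pseudorandom generators. \emph{J. ACM},
2001.

\bibitem{WZ99} A. Wigderson and D. Zuckerman. Expanders that beat the eigenvalue bound:
explicit construction and applications. \emph{Combinatorica}, 1999.

\bibitem{Yan26} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving
order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

We use Theorems~\ref{thm:pattern} and~\ref{thm:trim}, which are proved independently
below. By Theorem~\ref{thm:pattern} with $\kappa=\alpha n=160r/(\delta^4\eps)$, the
pattern is explicit, has the stated size, and is $(\alpha,\delta)$-mixing.

The following notation refers to any iteration of a run at scale $s$. Since all weights
are at most one, we can write
\[
D_pMD_q/s=L+E,\qquad \operatorname{rank}L\le r,\qquad \|E\|_*\le\tau_r(M)/s .
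\]
The matrix $H=X-L-E=D_p(Z-M)D_q/s$ vanishes on $\Omega$. Split the SVD of $X$ as
$X=X_1+X_0$, where $X_1$ contains the singular values larger than one. Then
\begin{equation}
\label{eq:split}
\operatorname{rank}X_1\le2k,\qquad \|X_0\|_*\le2k .
\end{equation}
Consequently,
\begin{equation}
\label{eq:tail}
\tau_\rho(H)\le2k+\tau_r(M)/s\qquad\text{for every integer }\rho\ge2k+r .
\end{equation}

\subsubsection*{Step 1: Every Run Is Short}

Let $f(X)=\sum_l\log(1+\sigma_l(X))$, and define the potential
\[
\Phi=f(X)+\eta\sum_i\log(1/p_i)+\eta\sum_j\log(1/q_j)\ \ge0 .
\]

\begin{lemma}
\label{lem:potential}
Each use of (R1) or (R2), and each successful use of (R3), lowers $\Phi$ by at least
$1/n$.
\end{lemma}

\begin{proof}
Write $X=AB^\top$ with $A=U\Sigma^{1/2}$ and $B=V\Sigma^{1/2}$. Multiplying row $i$ of $A$
by $c$ multiplies $\det(I+A^\top A)$ by $1+(c^2-1)\omega_i$. By Lemma~\ref{lem:logdet},
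multiplying row $i$ of $X$ by $c$ therefore increases $f$ by at most
$\frac12(c^2-1)\omega_i$. The same holds for columns. Under (R1), the change in $\Phi$ is
at most $-\frac38\cdot4\eta+\eta\log2$. Under (R2), it is at most
$\frac32\cdot\frac\eta4-\eta\log2$. Both are at most $-\eta/4\le-1/n$.

For (R3), factor $Y=K_LX^+K_R$ as $\tilde A\tilde B^\top$ with
$\|\tilde A\|_F^2=\|\tilde B\|_F^2=\|Y\|_*$. Then $X^+=A_+B_+^\top$, where
$A_+=K_L^{-1}\tilde A$ and $B_+=K_R^{-1}\tilde B$. Since $K_L^2=(I+AA^\top)^{-1}$,
concavity of $\log\det$ gives
\[
\log\det(I+A_+A_+^\top)\le\log\det(I+AA^\top)+\tr\big(K_L^2(A_+A_+^\top-AA^\top)\big)
=f(X)+\|Y\|_*-k .
\]
The same bound holds for $B_+$. Lemma~\ref{lem:logdet} now gives
$f(X^+)\le f(X)+\|Y\|_*-k\le f(X)-k/4$, and $k/4>1$.
\end{proof}

Initially $\Phi\le n\log(1+\|M_\Omega\|_2/s)$. Hence a run stops or fails within
$1+n^2\log(1+\|M_\Omega\|_2/s)$ iterations. Each iteration takes $O(n)$ SVDs and $O(n)$
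orthogonal projections onto an affine subspace of $\R^{n\times n}$.

\subsubsection*{Step 2: A Run at a Large Enough Scale Does Not Fail}

\begin{lemma}
\label{lem:descent}
Suppose that $s\ge\tau_r(M)/r$, that all scores of $X$ are at most $4\eta$, and that
$k>r/\delta$. Then problem \eqref{eq:step} has a feasible point of nuclear norm at most
$k/2$.
\end{lemma}

\begin{proof}
We have $\|E\|_*\le r\le\delta k$. Let $\rho=\lceil3k\rceil\le4k$. By \eqref{eq:tail},
$\tau_\rho(H)\le3k$. Take $a,b$ from Theorem~\ref{thm:trim}, and put $H'=D_aHD_b$,
$S=\{i:a_i\ne1\}$ and $T=\{j:b_j\ne1\}$. Then
\begin{equation}
\label{eq:Hprime}
\|H'\|_*\le9k,\qquad \|H'\|_{(\rho)}\le15\delta k,\qquad
|S|,|T|\le\frac{8k}{\delta\alpha}=\frac{\delta^2k}{4\eta}.
\end{equation}
Since $H'$ vanishes on $\Omega$, the matrix $X^+=X-H'$ gives a feasible point
$Y=K_LX^+K_R$. We first show that $X_1$ has small rank, and then bound the tail and the
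head of $Y$.

\emph{Rank of $X_1$.}
Let $k_2(A)=\sum_l\sigma_l(A)^2/(1+\sigma_l(A)^2)$. We have $D_aXD_b=D_aLD_b+G$, where
$G=D_aED_b+H'$ satisfies $\|G\|_*\le10k$ and $\|G\|_{(\rho)}\le16\delta k$. Now use
$\sigma^2/(1+\sigma^2)\le\min\{\sigma/2,\sigma^2\}$, and
$\sigma_l(G)\le\|G\|_{(\rho)}/\rho$ for $l>\rho$. This gives
\[
k_2(G)\le\|G\|_{(\rho)}\Big(\frac12+\frac{\|G\|_*}{\rho}\Big)
\le16\delta k\Big(\frac12+\frac{10}3\Big)\le62\delta k .
\]
By Weyl's inequality, $k_2(D_aXD_b)\le r+k_2(G)\le63\delta k$. The matrix $X_{S^c,T^c}$ is
a sub-matrix of $D_aXD_b$, so the same bound holds for it. Lemma~\ref{lem:delete} and
\eqref{eq:Hprime} give
\[
k_2(X)\le63\delta k+8\eta(|S|+|T|)\le63\delta k+4\delta^2k\le64\delta k .
\]
Hence $\operatorname{rank}X_1\le2k_2(X)\le128\delta k$. Put
$j=2\operatorname{rank}X_1+r$, so that $j\le257\delta k\le\rho$.

\emph{Tail of $Y$.}
Write
\[
X^+=\big(X_1-D_aX_1D_b+D_aLD_b\big)+\big(X_0-D_aX_0D_b\big)+D_aED_b .
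\]
The first bracket has rank at most $j$. For the second, take the SVD
$X_0=U_0\Sigma_0V_0^\top$, and let $A_0=U_0\Sigma_0^{1/2}$ and $B_0=V_0\Sigma_0^{1/2}$. By
\eqref{eq:split}, $\|A_0\|_F^2=\|B_0\|_F^2\le2k$. Since $\sigma\le2\sigma/(1+\sigma)$ for
$\sigma\le1$, all rows of $A_0$ and $B_0$ have squared norm at most $8\eta$. So
\eqref{eq:Hprime} bounds both $\|(I-D_a)A_0\|_F^2$ and $\|(I-D_b)B_0\|_F^2$ by
$2\delta^2k$. Therefore
\[
\|X_0-D_aX_0D_b\|_*\le\|(I-D_a)A_0B_0^\top\|_*+\|D_aA_0B_0^\top(I-D_b)\|_*\le4\delta k .
\]
As $K_L$ and $K_R$ are contractions, $\tau_j(Y)\le4\delta k+\|E\|_*\le5\delta k$.

\emph{Head of $Y$.}
We have $Y=K_LXK_R-K_LH'K_R$. By \eqref{eq:K} and \eqref{eq:Hprime},
\[
\|Y\|_{(j)}\le j+\|H'\|_{(\rho)}\le272\delta k .
\]
Adding the two bounds gives $\|Y\|_*\le277\delta k\le k/2$.
\end{proof}

Rule (R3) is used only when all scores are at most $4\eta$. So if $s\ge\tau_r(M)/r$, there
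is a feasible point of value at most $k/2$. Its Frobenius distance from the starting point
is at most $3k/2$. The nuclear norm is $\sqrt n$-Lipschitz in the Frobenius norm. By the
standard bound for the projected subgradient method, the best iterate has value at most
\[
\frac k2+\frac{(3k/2)\sqrt n}{\sqrt{36n}}=\frac{3k}4 .
\]
Thus the run does not fail.

\subsubsection*{Step 3: Error of the Output}

Consider any run that stops. At that time $k\le r/\delta$, and each row of weight below
one has score at least $\eta/4$. The row scores sum to $k$. So at most
$4r/(\delta\eta)=\frac45\eps n$ rows have weight below one, and the same holds for
columns.

Apply Theorem~\ref{thm:trim} to $H$ with $\rho=3r/\delta\ge2k+r$. Each of $a$ and $b$
differs from one in at most $6r/(\delta^2\alpha)\le\frac15\eps n$ coordinates. Let
$I=\{i:p_i=a_i=1\}$ and $J=\{j:q_j=b_j=1\}$. Then $|I|,|J|\ge(1-\eps)n$, and by
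\eqref{eq:tail},
\[
\|(\hat M-M)_{I,J}\|_*\le s\|D_aHD_b\|_*\le3s\,\tau_\rho(H)
\le\frac{6rs}{\delta}+3\tau_r(M).
\]
For the first run that stops, either $s=s_0$, or the run at scale $s/2$ failed. In the
second case Step 2 gives $s<2\tau_r(M)/r$. In both cases the error is at most
$\zeta+(12/\delta+3)\tau_r(M)$.

Finally, the algorithm behaves identically on $M$ and on $M_\Omega$. Applying Step 2 to
$M_\Omega$ shows that no run with $rs\ge\|M_\Omega\|_*$ fails. So there are
$O(\log(2+\|M_\Omega\|_*/\zeta))$ runs, and Step 1 bounds the cost of each. \qed

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
Use Theorem~\ref{thm:main} with $\eps/9$ in place of $\eps$ and with $\zeta=n\sqrt\eps/3$.
Clip the entries of the output to $[-1,1]$. The squared error on $I\times J$ is at most
$\zeta^2=\eps n^2/9$. There are at most $2\eps n^2/9$ other entries, and each contributes
at most $4$.
\end{proof}

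\section{Proof of Theorem~\ref{thm:lower}}

Let $g=\lfloor2\eps n/r\rfloor+1$, so that $2\eps n<rg\le2\eps n+r\le n$. Suppose that
$|\Omega|\le n^2/(2g)$. The $rg$ least observed columns contain at most $nr/2$ positions
of $\Omega$. Divide these columns into $r$ groups of size $g$. Of the $nr$ pairs formed by
a row and a group, at least half contain no observed position. Let $N$ equal one on all
entries of those pairs, and zero elsewhere.

Columns in the same group are equal, so $N$ has rank at most $r$. It vanishes on $\Omega$,
and $\|N\|_F^2\ge nrg/2>\eps n^2$. The inputs $N$ and $-N$ lead to the same output
$\hat M$, and
\[
\|\hat M-N\|_F^2+\|\hat M+N\|_F^2\ge2\|N\|_F^2>2\eps n^2 .
\]
This contradicts the guarantee. Hence
\[
|\Omega|>\frac{n^2}{2g}\ge\frac{n^2r}{2(2\eps n+r)}\ge\frac16\min\{n^2,\,nr/\eps\}.
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:pattern}}

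In this section $\alpha=\kappa/n$. The definition of $m$ gives
\begin{equation}
\label{eq:cellsize}
4\kappa(2\ell/\theta)^4\le2^{\ell-m}\le8\kappa(2\ell/\theta)^4 .
\end{equation}

\subsubsection*{Step 1: Size of the Pattern}

Suppose that $m<1$. Then $\ell\ne\ell_0$, so $n\le2^\ell\le2^{\ell-m}$. The full pattern
obeys the size bound by \eqref{eq:cellsize}, and it is trivially mixing. From now on let
$m\ge1$.

For each $y$, the map
\[
\phi_y(v,w)=(\pi_{h_y(w)}(v),w)
\]
is a permutation of $\cX$. So every cell of a retained pair has exactly $2^{\ell-m}$
elements. Each row and column of $\Omega$ therefore has at most $2^{2d_0}2^{\ell-m}$
positions. We have $d_0=O(\log^2(\ell/\theta)\log(2\ell))$ and
$\ell=O(\log(\kappa/\theta))$, which gives the size bound. Since also
$\ell\le\lceil\log_2n\rceil$, there are $n^{o(1)}$ seeds for fixed $\delta$. Listing all
seeds and their cells takes time polynomial in $n$.

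\subsubsection*{Step 2: Equidistribution under $h_y$}

Call a family of matrices $(W_x)_{x\in\cX}$ \emph{admissible} if
\[
W_x=a_xu_x^\top\Gamma ,
\]
where the $a_x^\top$ are the rows of a matrix $A$ with $\|A\|_F\le1$, the $u_x^\top$ are
the rows of an $\alpha$-flat matrix $U$, and $\|\Gamma\|_F\le1$. The numbers of columns
are arbitrary. Permuting $\cX$ preserves admissibility. For $G\subseteq\cX$, write
$W(G)=\sum_{x\in G}W_x$, and let $A_G$ and $U_G$ consist of the rows in $G$. Put
$\cX_v=\{v\}\times\F_2^\ell$.

\begin{lemma}
\label{lem:bit}
Let $(W_x)$ be admissible and let $G\subseteq\cX_v$. For uniform $y\in\{0,1\}^t$ and
$x=(v,w)$, put $\chi_x=(-1)^{\langle\xi(y),w\rangle}$. Then
\[
\E\Big\|\sum_{x\in G}\chi_xW_x\Big\|_*
\le\|A_G\|_F\Big(\alpha^{1/4}\|U_G\Gamma\|_F^{1/2}+\beta^{1/2}\|U_G\Gamma\|_F\Big).
\]
\end{lemma}

\begin{proof}
Take polar decompositions $A_G=PO_1$ and $U_G\Gamma=QO_2$. Here $P$ and $Q$ are positive
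semidefinite matrices indexed by $G$, the matrices $O_1$ and $O_2$ are contractions, and
$Q=U_G\Gamma O_2^\top$. Also $\|P\|_F=\|A_G\|_F$ and $\|Q\|_F=\|U_G\Gamma\|_F$.

The sum in the lemma equals $O_1^\top PD_\chi QO_2$. H\"older's inequality for Schatten
norms, with exponents $4,2,4$, bounds its nuclear norm by
\begin{equation}
\label{eq:holder}
\|PD_\chi Q\|_*\le\|P\|_F^{1/2}\,\|P^{1/2}D_\chi Q^{1/2}\|_F\,\|Q\|_F^{1/2}.
\end{equation}
Distinct elements of $G$ have distinct $w$, so $|\E\chi_x\chi_{x'}|\le\beta$ for
$x\ne x'$. By Cauchy--Schwarz,
\[
\E\|P^{1/2}D_\chi Q^{1/2}\|_F^2=\sum_{x,x'}P_{xx'}Q_{xx'}\,\E\chi_x\chi_{x'}
\le\|P\|_F\Big(\sum_xQ_{xx}^2\Big)^{1/2}+\beta\|P\|_F\|Q\|_F .
\]
Let $o_x^\top$ be row $x$ of $O_2$. Then $Q_{xx}=u_x^\top\Gamma o_x$, and flatness gives
\[
\sum_xQ_{xx}^2\le\alpha\sum_x\|\Gamma o_x\|_2^2=\alpha\|O_2\Gamma^\top\|_F^2\le\alpha .
\]
By Jensen's inequality, the expectation of \eqref{eq:holder} is at most
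$\|P\|_F\|Q\|_F^{1/2}(\alpha^{1/2}+\beta\|Q\|_F)^{1/2}$. The claim follows.
\end{proof}

\begin{lemma}
\label{lem:hash}
Let $\cX^y_{v,z}=\{(v,w):h_y(w)=z\}$. For every admissible family and a uniform seed $y$,
\[
\E_y\sum_{v\in\cV}\sum_{z\in\F_2^m}\big\|W(\cX^y_{v,z})-2^{-m}W(\cX_v)\big\|_*\le\theta .
\]
\end{lemma}

\begin{proof}
For $0\le i\le m$, let $F_i(v,z)$ be $2^{i-m}$ times the sum of $W_{(v,w)}$ over those $w$
for which $h_y(w)$ and $z$ agree in the first $i$ bits. The matrix in the lemma is
$F_m(v,z)-F_0(v,z)$. Put $\chi_{(v,w)}=(-1)^{\langle\xi(y_{S_i}),w\rangle}$. Then
\[
F_i(v,z)-F_{i-1}(v,z)
=2^{i-1-m}(-1)^{z_i}\sum_{w:\,h_y(w)_{<i}=z_{<i}}\chi_{(v,w)}W_{(v,w)} .
\]
Each prefix $z_{<i}$ has $2^{m-i+1}$ extensions, so
\begin{equation}
\label{eq:hybrid}
\sum_{v,z}\|F_i(v,z)-F_{i-1}(v,z)\|_*
=\sum_{v,\,z_{<i}}\Big\|\sum_{w:\,h_y(w)_{<i}=z_{<i}}\chi_{(v,w)}W_{(v,w)}\Big\|_* .
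\end{equation}

Fix the bits of $y$ outside $S_i$. For $j<i$ and fixed $w$, the bit $h_y(w)_j$ is now a
function of $y_{S_i\cap S_j}$. It is described by a table of $2^{|S_i\cap S_j|}$ bits.
Partition $\cX$ into \emph{atoms} according to $v$ and these $i-1$ tables. By (F2) there
are at most $|\cV|2^m$ atoms. The atoms do not depend on $y_{S_i}$. For each value of
$y_{S_i}$, every inner sum in \eqref{eq:hybrid} ranges over a union of atoms. So
\eqref{eq:hybrid} is at most $\sum_G\|\sum_{x\in G}\chi_xW_x\|_*$, where $G$ ranges over
the atoms.

Average over $y_{S_i}$ and apply Lemma~\ref{lem:bit} to each atom. We have
$\sum_G\|A_G\|_F^2\le1$ and $\sum_G\|U_G\Gamma\|_F^2=\|U\Gamma\|_F^2\le1$. By
Cauchy--Schwarz, the average is at most
\[
\alpha^{1/4}\Big(\sum_G\|U_G\Gamma\|_F\Big)^{1/2}+\beta^{1/2}
\le(\alpha|\cV|2^m)^{1/4}+\beta^{1/2}.
\]
By \eqref{eq:cellsize} and $|\cX|\le4n$, we have
$\alpha|\cV|2^m\le4\kappa2^{m-\ell}\le(\theta/2\ell)^4$. So the expectation of
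\eqref{eq:hybrid} is at most $\theta/\ell$. Summing over $1\le i\le m\le\ell$ proves the
lemma.
\end{proof}

\subsubsection*{Step 3: Equidistribution over the Cells}

\begin{lemma}
\label{lem:cells}
Let $N=|\cV|2^m$, and let $(y,y')$ be a uniform retained pair. For every admissible
family,
\[
\E\sum_{G}\big\|W(G)-N^{-1}W(\cX)\big\|_*\le4\theta ,
\]
where $G$ ranges over the $N$ cells of $g_{y,y'}$.
\end{lemma}

\begin{proof}
First let $y$ and $y'$ be independent and uniform, and count empty fibers as cells. Define
\[
B^y_v=\sum_zW\big(\cX^y_{\pi_z^{-1}(v),\,z}\big),\qquad
\bar B_v=2^{-m}\sum_zW\big(\cX_{\pi_z^{-1}(v)}\big).
\]
Note that $B^y_v=W(\phi_y^{-1}(\cX_v))$. For fixed $y$, apply Lemma~\ref{lem:hash} with
seed $y'$ to the family $(W_{\phi_y^{-1}(x)})_x$. This gives
\begin{equation}
\label{eq:z1}
\E_{y'}\sum_{v,z}\big\|W\big(g_{y,y'}^{-1}(v,z)\big)-2^{-m}B^y_v\big\|_*\le\theta .
\end{equation}
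Each $\pi_z$ is a permutation. So the triangle inequality and Lemma~\ref{lem:hash},
applied to the original family, give
\begin{equation}
\label{eq:z2}
\E_y\sum_v\|B^y_v-\bar B_v\|_*\le\theta .
\end{equation}
We claim that also
\begin{equation}
\label{eq:z3}
\sum_v\big\|\bar B_v-|\cV|^{-1}W(\cX)\big\|_*\le\theta .
\end{equation}
If $\nu=1$, the left side is zero. Otherwise $2^\ell<n$, so $\ell=\ell_0$ and
$\lambda:=0.9^{\lfloor m/3\rfloor}\le\theta/(2\sqrt\kappa)$. Choose contractions $T_v$
that attain the nuclear norms in \eqref{eq:z3} by duality. Let $\bar T$ be their average,
and put $\Delta_v=2^{-m}\sum_zT_{\pi_z(v)}-\bar T$. The left side of \eqref{eq:z3} equals
\[
\sum_v\langle\Delta_v,W(\cX_v)\rangle
=\sum_v\sum_{x\in\cX_v}a_x^\top\Delta_v\Gamma^\top u_x
\le\Big(\alpha2^\ell\sum_v\|\Delta_v\Gamma^\top\|_F^2\Big)^{1/2}.
\]
Apply (F3) to each entry of the function $v\mapsto(T_v-\bar T)\Gamma^\top$, which has mean
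zero. We obtain
\[
\sum_v\|\Delta_v\Gamma^\top\|_F^2\le\lambda^2\sum_v\|T_v\Gamma^\top\|_F^2
\le\lambda^2|\cV| .
\]
So the left side of \eqref{eq:z3} is at most
$\lambda\sqrt{\alpha|\cX|}\le2\lambda\sqrt\kappa\le\theta$, as claimed. Together,
\eqref{eq:z1}--\eqref{eq:z3} give the bound $3\theta$ for uniform seeds.

It remains to condition on the pair being retained. The scalar family $W_x=1/|\cX|$ is
admissible, because $1/|\cX|\le\alpha$. For this family, the sum in Lemma~\ref{lem:hash}
is the $\ell_1$ distance between the law of $h_y(w)$, for uniform $w$, and the uniform
law. This distance is at least one when the linear map $h_y$ is not surjective. Hence a
pair is retained with probability at least $1-\theta$. Finally,
$3\theta/(1-\theta)\le4\theta$.
\end{proof}

\subsubsection*{Step 4: Mixing}

Let $H$ vanish on $\Omega$, with $\|H\|_*=1$, and let $U,V$ be $\alpha$-flat. Extend these
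matrices by zeros to the index set $\cX$. Factor $H=AB^\top$ with $\|A\|_F=\|B\|_F=1$.
Denote the rows of $A,B,U,V$ by $a_x^\top,b_x^\top,u_x^\top,v_x^\top$, and put
\[
\Theta=A^\top U=\sum_xa_xu_x^\top,\qquad \Psi=B^\top V=\sum_xb_xv_x^\top .
\]
Then $\|\Theta\|_F,\|\Psi\|_F\le1$ and
$\langle H,UV^\top\rangle=\langle\Theta,\Psi\rangle$.

For a cell $G$ of a retained pair, let $P_G$ be the orthogonal projection onto the span of
$\{a_x:x\in G\}$. The matrix $H$ vanishes on $G\times G$, so
\[
P_Ga_x=a_x\quad\text{and}\quad P_Gb_x=0\qquad\text{for all }x\in G .
\]
Let $\bar P=\E\,N^{-1}\sum_GP_G$, where the expectation is over retained pairs. The last
display implies
\[
\Theta-\bar P\Theta=\E\sum_GP_G\Big(\sum_{x\in G}a_xu_x^\top-N^{-1}\Theta\Big),\qquad
-\bar P\Psi=\E\sum_GP_G\Big(\sum_{x\in G}b_xv_x^\top-N^{-1}\Psi\Big).
\]
Take the inner product of the first identity with $\Psi$. The family
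$W_x=a_xu_x^\top\Psi^\top$ is admissible, so Lemma~\ref{lem:cells} gives
\[
|\langle\Theta-\bar P\Theta,\Psi\rangle|
=\Big|\E\sum_G\tr\Big(P_G\big(W(G)-N^{-1}W(\cX)\big)\Big)\Big|\le4\theta .
\]
In the same way, the second identity and the admissible family $b_xv_x^\top\Theta^\top$
give $|\langle\bar P\Psi,\Theta\rangle|\le4\theta$. Since $\bar P$ is symmetric, we
conclude that $|\langle\Theta,\Psi\rangle|\le8\theta=\delta$. \qed

\section{Proof of Theorem~\ref{thm:trim}}

Let $\tau=\tau_\rho(H)$ and $\rho'=\rho+\rho/\delta\le2\rho/\delta$. Write $H=N+R$, where
$N$ consists of the first $\rho'$ terms of the SVD of $H$. Then
\[
\|R\|_*\le\tau,\qquad \|R\|_2=\sigma_{\rho'+1}(H)\le\delta\tau/\rho .
\]
Factor $N=N_1N_2^\top$ with $N_1,N_2\in\R^{n\times\rho'}$. Apply Lemma~\ref{lem:reweight}
to $N_1$ and $N_2$ to obtain $a$ and $b$. Each has at most
$\rho'/\alpha\le2\rho/(\delta\alpha)$ coordinates different from one.

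Put $H'=D_aHD_b$, $N'=D_aND_b$ and $R'=D_aRD_b$. Then $H'=N'+R'$ vanishes on $\Omega$, and
$R'$ obeys the two bounds stated for $R$. For $j\ge1$, let $U_j$ and $V_j$ hold the
leading $\min\{j,\operatorname{rank}N'\}$ left and right singular vectors of $N'$. Their
columns lie in the column spaces of $D_aN_1$ and $D_bN_2$, so both matrices are
$\alpha$-flat. Mixing gives
\[
\|N'\|_{(j)}=\langle H'-R',U_jV_j^\top\rangle\le\delta\|H'\|_*+\|R'\|_{(j)} ,
\]
and therefore
\[
\|H'\|_{(j)}\le\delta\|H'\|_*+2\|R'\|_{(j)} .
\]
For $j=n$ this gives $\|H'\|_*\le2\tau/(1-\delta)\le3\tau$. For $j=\rho$ it then gives
$\|H'\|_{(\rho)}\le3\delta\tau+2\delta\tau$. \qed

\section{Auxiliary Lemmas}

The first lemma is the coherence-reducing reweighting of \cite{CLMMPS15}. We include a
proof for completeness.

\begin{lemma}
\label{lem:reweight}
For every $B\in\R^{n\times\rho}$ and $\alpha>0$ there is $a\in[0,1]^n$, with at most
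$\rho/\alpha$ coordinates different from one, such that every matrix with orthonormal
columns in the column space of $D_aB$ is $\alpha$-flat.
\end{lemma}

\begin{proof}
Let $b_i^\top$ be the rows of $B$. For $\gamma>0$, minimize
\[
\tfrac12\log\det(\gamma I+B^\top D_a^2B)-\alpha\sum_i\log a_i
\]
over $a\in(0,1]^n$. A minimizer exists, because the objective tends to infinity as any
$a_i$ tends to zero. The derivative with respect to $\log a_i$ is $\lambda_i-\alpha$,
where $\lambda_i=a_i^2b_i^\top(\gamma I+B^\top D_a^2B)^{-1}b_i$. At a minimizer,
$\lambda_i\le\alpha$ for all $i$, with equality if $a_i<1$. Since
$\sum_i\lambda_i\le\rho$, at most $\rho/\alpha$ coordinates are below one. Moreover,
$\lambda_i\le\alpha$ means that
\[
a_i^2b_ib_i^\top\preceq\alpha(\gamma I+B^\top D_a^2B).
\]
Both conclusions pass to a limit point of the minimizers as $\gamma\to0$. For that limit,
every vector $u$ in the column space of $D_aB$ satisfies $u_i^2\le\alpha\|u\|_2^2$ for all
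$i$. This implies the claim.
\end{proof}

\begin{lemma}
\label{lem:logdet}
If $X=AB^\top$ is square, then
\[
\sum_l\log(1+\sigma_l(X))\le\tfrac12\log\det(I+AA^\top)+\tfrac12\log\det(I+BB^\top).
\]
Equality holds for $A=U\Sigma^{1/2}$ and $B=V\Sigma^{1/2}$, where $X=U\Sigma V^\top$ is an
SVD.
\end{lemma}

\begin{proof}
Choose an orthogonal matrix $O$ with $XO=(XX^\top)^{1/2}$. Then
\[
\prod_l(1+\sigma_l(X))=\det(I+AB^\top O)=\det\big([\,I\ \ A\,]\,[\,I\ \ O^\top B\,]^\top\big).
\]
By the Cauchy--Binet formula and Cauchy--Schwarz, the right side is at most
$\det(I+AA^\top)^{1/2}\det(I+BB^\top)^{1/2}$. The equality case is immediate.
\end{proof}

\begin{lemma}
\label{lem:delete}
Let $k_2(A)=\sum_l\sigma_l(A)^2/(1+\sigma_l(A)^2)$. If all row and column scores of $X$
are at most $\omega$, then for all $S,T\subseteq[n]$,
\[
k_2(X)\le k_2(X_{S^c,T^c})+2\omega(|S|+|T|).
\]
\end{lemma}

\begin{proof}
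Let $\varphi(x)=x/(1+x)$, so that $k_2(A)=\tr\varphi(AA^\top)=\tr\varphi(A^\top A)$. Since
$\sigma^2/(1+\sigma^2)\le2\sigma/(1+\sigma)$, the diagonal entries of $\varphi(XX^\top)$
and $\varphi(X^\top X)$ are at most $2\omega$.

The function $\varphi$ is concave. So for any positive semidefinite $Q$, Jensen's
inequality in an eigenbasis of $Q_{S^c,S^c}$ gives
\begin{equation}
\label{eq:jensen}
\tr\varphi(Q_{S^c,S^c})\ge\sum_{i\notin S}\varphi(Q)_{ii}.
\end{equation}
Let $X'=X_{S^c,[n]}$. Taking $Q=XX^\top$ shows that $k_2(X')\ge k_2(X)-2\omega|S|$.

Next, $X'^\top X'\preceq X^\top X$ implies
$\varphi(X'^\top X')=I-(I+X'^\top X')^{-1}\preceq\varphi(X^\top X)$. So the diagonal
entries of $\varphi(X'^\top X')$ are also at most $2\omega$. Applying \eqref{eq:jensen} to
$Q=X'^\top X'$ and the set $T$ gives $k_2(X_{S^c,T^c})\ge k_2(X')-2\omega|T|$.
\end{proof}

\end{document}
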